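\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[paper=a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label=\textup{(\roman*)}}
\def\veps{\varepsilon}\def\R{\mathbf R}\def\E{\mathbb E}\def\bbP{\mathbb P}
\def\bbD{\mathbb D}\def\rZ{\mathrm Z}\def\rY{\mathrm Y}\def\rL{\mathrm L}
\def\ad{\mathrm{ad}}\def\bt{\mathbf t}\def\cH{\mathcal H}\def\cG{\mathcal G}
\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cU{\mathcal U}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Stationary points of Rockafellian relaxations]{Stationary points of
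Rockafellian relaxations in risk-averse optimization: an exact consistency
criterion and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Rockafellian relaxations of corrupted risk-averse problems are known to
$\Gamma$-converge as the corruption vanishes. This controls their global
minimizers, whereas algorithms for these nonconvex problems return stationary
points. Here the convergence theory is extended to stationary points, for
simultaneous corruption of density and support in infinite dimensions. For the
usual smoothing of the Conditional Value-at-Risk, the extension holds if and only
if the derivative of the loss is bounded by a multiple of one plus the loss. When
this criterion fails, one additional term in the Rockafellian restores
consistency. For the $\rL^1$ relaxation used in computations, non-asymptotic error
bounds are proved that are uniform in the smoothing parameter. In the strongly
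convex case they are minimax optimal in the corruption level and are attained by
alternating minimization. On a lognormal diffusion problem, a single outlier
defeats the existing method, while the modified one converges at an almost
linear rate in the corruption level.
\end{abstract}
\maketitle

\section{Introduction}
Controls for systems with uncertain inputs are often chosen by minimizing the
Conditional Value-at-Risk (CVaR) of a loss \cite{RU,KS}. At risk level
$\beta\in(0,1)$, and with $\kappa=(1-\beta)^{-1}$, the problem reads
\begin{equation}\label{eq:problem}
\min_{(z,\gamma)\in\rZ_\ad\times\R}\ f_0(z)+\gamma
+\kappa\,\E\big[(j(\cdot,z)-\gamma)_+\big].
\end{equation}
When the constraint is a partial differential equation (PDE), the loss
$j(\xi,z)=g(s(\xi,z))$ is a quantity of interest composed with a solution map.
A small amount of corrupted data can move the solution of \eqref{eq:problem} a
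long way. Rockafellian relaxation counters this by letting the optimizer correct
the data, at a price.

The approach was developed by Royset, Chen and Eckstrand \cite{RCE} and brought to
risk-neutral PDE-constrained problems in \cite{ACDR}. Antil, Bustos, Carney and
Venegas \cite{ABCV} treat \eqref{eq:problem}, with both the density and the
support corrupted. Their convergence result \cite[Theorem 4.3]{ABCV} states that
the relaxed functionals weak-strong $\Gamma$-converge, provided that the penalty
parameter $\theta$ diverges and the price of undoing the corruption tends to zero.

That theorem has no rate, and its consequences concern global minimizers. The
relaxed functional is nonconvex even if \eqref{eq:problem} is convex, so Attouch's
theorem on the convergence of subdifferentials \cite{Att} does not apply. In
practice the functional is minimized by an alternating heuristic, and a theory for
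its optimization is listed as future work in \cite[Section 7]{ABCV}. Tian and
Royset \cite{TR}, who study a different family of Rockafellians, leave open both
stationary points and a general quantitative analysis. Rates and optimality
conditions are considered in \cite{RCE}, for finite-dimensional decisions and
mainly finite sample spaces. For problems without relaxation, first-order
conditions are known to be stable under sampling \cite{Milz} and under suitable
perturbations of the measure \cite{Le}.

The first objective of this work is to determine when the convergence theorem of
\cite{ABCV} extends to first-order conditions. The answer is the inequality
\begin{equation}\label{eq:intro}
\|j'(\xi,z)\|\le L\,\big(1+j(\xi,z)\big),
\end{equation}
where $j'$ is the derivative in $z$, required for all $\xi$ and all $z$ in the
bounded set of controls considered. It is sufficient for every penalty and every
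corruption satisfying the two conditions above, with or without smoothing of the
positive part. It is necessary for the smoothing used in the computations of
\cite{ABCV} (Theorem \ref{thm:main}). We also add to the Rockafellian the mean of
a control-independent function $M\ge0$. This preserves $\Gamma$-convergence and
replaces the right-hand side of \eqref{eq:intro} by $L(1+j+M)$. A suitable $M$
always exists and can be chosen without knowing the true distribution.

The second objective is a quantitative theory for the $\rL^1$ relaxation that is
solved numerically in \cite{ABCV}. Suppose that $\|j'\|\le L(1+j+M)^\nu$ with
$\nu\le1$, that $j+M$ has $p>1$ moments under the true law, and that the data are
arbitrary within total variation distance $\veps$. Then the stationary points of
the relaxation in a given ball satisfy the true optimality condition up to
\[
C\big(\veps\theta^{\nu}+\theta^{\nu-p}\big),\qquad\text{which equals }
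2C\veps^{1-\nu/p}\text{ for }\theta=\veps^{-1/p}
\]
(Theorem \ref{thm:rate}). For strongly convex problems this bounds the error in
the control, and the alternating method achieves the bound after one sweep. If
$\nu\le1/2$, it holds at all stationary points, wherever they lie (Theorem
\ref{thm:adi}). No method has a better exponent (Proposition \ref{prop:lower}).
For comparison, the optimal rate $\veps^{1-1/p}$ for CVaR \emph{values} is given
in \cite{MMAR}. Combined with strong convexity, it yields only
$\veps^{(1-1/p)/2}$ for controls, and only for global minimizers.

Several ingredients have precedents in statistics. Local minimizers and
alternating schemes for trimmed losses are analyzed in \cite{YLA,SS,ADKS}, for
regression and related models. Inequalities like \eqref{eq:intro} are known as
self-bounding properties \cite{SST}. The term $M$ is in the spirit of
bounded-influence regression \cite{KW} and of filtering by gradients \cite{Sever}.

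Section \ref{sec:notation} fixes the assumptions, and Section \ref{sec:true}
describes the first-order conditions of \eqref{eq:problem}. The criterion is proved
in Section \ref{sec:unified} and the rates in Section \ref{sec:rates}. Section
\ref{sec:examples} applies the results to elliptic control problems, and Section
\ref{sec:conclusions} concludes.

\section{Notation and preliminaries}\label{sec:notation}
Throughout, $\rZ$ is a separable reflexive Banach space, $\rZ_\ad\subset\rZ$ is
closed and convex, and $\kappa>1$. The sample space $\Xi$ is a closed subset of a
separable Banach space $\mathrm X$. The true law is a Borel probability measure
$\bbP=\rho\mu$ on $\Xi$, with $\mu$ $\sigma$-finite, and $\E$ is its expectation.
Integrals are taken over $\Xi$ with respect to $\mu$, and a \emph{density} is a
nonnegative function of integral one. We write $I$ for the identity of $\Xi$,
$\bbD_\xi$ for the point mass at $\xi$, and $\imath_S$ for the function equal to
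$0$ on $S$ and $+\infty$ elsewhere.

\begin{assump}[Properties of the loss]\label{as:j}
The function $j:\Xi\times\rZ\to[0,\infty)$ is Fr\'echet differentiable in $z$, and:
\begin{enumerate}
\item if $\xi_n\to\xi$ and $z_n\rightharpoonup z$, then $j(\xi_n,z_n)\to j(\xi,z)$
and $j'(\xi_n,z_n)\to j'(\xi,z)$ in $\rZ^*$;
\item for bounded $B\subset\rZ$, the function
$N_B:=\sup_{z\in B}\big(j(\cdot,z)+\|j'(\cdot,z)\|\big)$ satisfies $\E N_B<\infty$.
\end{enumerate}
\end{assump}

\begin{assump}[Properties of $f_0$ and $M$]\label{as:F}
The function $F:=f_0+\imath_{\rZ_\ad}$ is proper, convex and lower semicontinuous.
The function $M:\Xi\to[0,\infty)$, called the \emph{monitor}, is lower
semicontinuous, and $\E M<\infty$.
\end{assump}

Both assumptions are in force from now on. They require neither convexity of $j$
nor integrability under the corrupted law. The choice $M=0$ corresponds to
\cite{ABCV}. We put
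\[
W(\xi,z):=1+j(\xi,z)+M(\xi).
\]

Let $\zeta$ be a probability density on $\R$ with
$\Delta:=\int_\R|\tau|\zeta(\tau)\,d\tau<\infty$. The smoothed positive part of
\cite{KS,ABCV} can be written as
\[
v_\delta(x):=\int_\R(x-\delta\tau)_+\,\zeta(\tau)\,d\tau,\qquad \delta\in[0,1].
\]
We allow $\delta=0$, for which $v_0(x)=x_+$. Each $v_\delta$ is nonnegative,
convex, nondecreasing and $1$-Lipschitz, and
$|v_\delta-v_{\delta'}|\le\Delta|\delta-\delta'|$. The subgradient inequality
between $x$ and $0$ shows that every $a\in\partial v_\delta(x)$ satisfies
\begin{equation}\label{eq:slopes}
0\le a\le\Delta/|x|\quad\text{if }x<0,\qquad
1-2\Delta/x\le a\le1\quad\text{if }x>0.
\end{equation}
If $\delta>0$ and $\zeta>0$, as for the logistic kernel used in
\cite[Section 6]{ABCV}, then $v_\delta'>0$ everywhere.

\section{The uncorrupted problem}\label{sec:true}
With smoothing, problem \eqref{eq:problem} consists in minimizing $F+\cR_\delta$,
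where
\[
\cR_\delta(z):=\min_{\gamma\in\R}\big\{\gamma+\kappa\,\E\,v_\delta(j(\cdot,z)-\gamma)\big\}.
\]

\begin{definition}[Multiplier]
Let $X:\Xi\to[0,\infty)$ be measurable, $\gamma\in\R$, and $\varrho$ a density. A
measurable $a:\Xi\to[0,1]$ is a \emph{multiplier} for $(X,\gamma,\varrho)$ if
$a\in\partial v_\delta(X-\gamma)$ pointwise and $\kappa\int a\varrho=1$.
\end{definition}

Consider the finite convex function
$\gamma\mapsto\gamma+\kappa\int(v_\delta(X-\gamma)-v_\delta(X))\varrho$. Its
one-sided derivatives can be computed under the integral, and they tend to
$1-\kappa<0$ at $-\infty$ and to $1$ at $+\infty$. Hence it has a minimizer.
Moreover, $\gamma$ is a minimizer exactly when a multiplier exists: take a convex
combination of the one-sided derivatives of $v_\delta$. Thus the set
\[
\cG_\delta(z):=\big\{\kappa\,\E[a\,j'(\cdot,z)]:\ a\text{ is a multiplier for }
(j(\cdot,z),\gamma,\rho)\text{ for some }\gamma\big\}
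\]
is nonempty. We call $z$ \emph{stationary} for the uncorrupted problem if
$0\in\partial F(z)+\cG_\delta(z)$.

By the \emph{convex case} we mean that every $j(\xi,\cdot)$ is convex and $F$ is
strongly convex with modulus $\alpha>0$, so that $\partial F$ is $\alpha$-strongly
monotone. Then $F+\cR_\delta$ has a unique minimizer $z_\delta^\star$.

\begin{lemma}\label{lem:convex}
In the convex case the following statements hold.
\begin{enumerate}
\item Let $\varrho$ be a density with $\int N_B\varrho<\infty$ for a neighborhood
$B$ of $z$. Then $(z,\gamma)$ minimizes
$F(z)+\gamma+\kappa\int v_\delta(j(\cdot,z)-\gamma)\varrho$ if and only if
$-\kappa\int a\,j'(\cdot,z)\varrho\in\partial F(z)$ for some multiplier $a$ for
$(j(\cdot,z),\gamma,\varrho)$.
\item If $-G\in\partial F(z)$, then
$\alpha\|z-z_\delta^\star\|\le\dist(G,\cG_\delta(z))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a multiplier $a$ and any $(w,\tau)\in\rZ\times\R$ we have
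\[
v_\delta(j(\cdot,w)-\tau)\ge v_\delta(j(\cdot,z)-\gamma)
+a\langle j'(\cdot,z),w-z\rangle+a(\gamma-\tau).
\]
Integration against $\kappa\varrho$ gives sufficiency in (i). For $\varrho=\rho$
it gives $\cG_\delta(z)\subset\partial\cR_\delta(z)$. Hence
$G^\circ-G\in\partial(F+\cR_\delta)(z)$ for all $G^\circ\in\cG_\delta(z)$, and
strong monotonicity proves (ii).

Necessity in (i) follows from the convex sum rule and \cite[Theorem 2.7.2]{Clarke}.
By the latter, on a separable space, each subgradient of an integral whose
integrand is locally Lipschitz with integrable constant is the integral of a
measurable selection of subgradients. Here these are the pairs $a\,(j'(\xi,z),-1)$
with $a\in\partial v_\delta(j(\xi,z)-\gamma)$.
\end{proof}

The optimal $\gamma$ may jump under a small change of the law. The multiplier,
however, is Lipschitz stable. This is why the estimates below need no regularity
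of quantiles and do not deteriorate as $\delta\downarrow0$.

\begin{lemma}\label{lem:transfer}
If $a$ is a multiplier for $(X,\gamma,\varrho)$, then there are $\gamma^\circ$ and
a multiplier $a^\circ$ for $(X,\gamma^\circ,\rho)$ with
$\E|a-a^\circ|\le\frac12\|\varrho-\rho\|_1$.
\end{lemma}
\begin{proof}
Choose $\gamma^\circ$ such that $(X,\gamma^\circ,\rho)$ has a multiplier $a^*$. If
$\gamma^\circ\ne\gamma$, let $a^\circ=a^*$. Then $a^\circ-a$ has one sign, because
$\partial v_\delta$ is monotone. If $\gamma^\circ=\gamma$, let $a^\circ$ be a
convex combination of $a$ and $\max\{a,a^*\}$ (when $\kappa\E a\le1$), or of $a$
and $\min\{a,a^*\}$ (otherwise), with $\kappa\E a^\circ=1$. Again $a^\circ$ is a
multiplier and $a^\circ-a$ has one sign. Since $0\le a\le1$, in both cases
\[
\E|a-a^\circ|=|\E a-\kappa^{-1}|=\Big|\int a(\rho-\varrho)\Big|
\le\tfrac12\|\varrho-\rho\|_1.\qedhere
\]
\end{proof}

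\section{Unified first-order analysis for corrupted Rockafellians}\label{sec:unified}
We first define the relaxations and identify the points to which the theory
applies. We then prove the criterion.

\subsection{Preliminary constructions}
Let $q,q'\in[1,\infty)$ and $\rY=\rL^q(\mu)\times\rL^{q'}(\mu;\mathrm X)$. The
corrupted data are densities $\rho_n$ and measurable maps $\eta_n:\Xi\to\Xi$. A
perturbation $y=(t,\bt)\in\rY$ changes them into $\varrho=\rho_n+t$ and
$\omega=\eta_n+\bt$. The perturbation that undoes the corruption is
$\hat y_n:=(\rho-\rho_n,I-\eta_n)$.

\begin{definition}[Admissible scheme]
An \emph{admissible scheme} consists of $\mu,q,q',\rho_n,\eta_n$ as above,
smoothing parameters $\delta_n\to\delta$ in $[0,1]$, and:
\begin{enumerate}
\item sets $\rY_n\subset\rY$ containing $0$ and $\hat y_n$, on which $\varrho$ is
a density and $\omega$ is $\Xi$-valued;
\item a penalty $\cH:\rY\to[0,\infty)$ with $\cH(0)=0$, such that $\cH(y_k)\to0$
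implies $y_k\to0$;
\item positive parameters $\theta_n\to\infty$ with $\theta_n\cH(\hat y_n)\to0$.
\end{enumerate}
Its Rockafellians are
\begin{equation}\label{eq:rock}
\Phi_n(z,\gamma;y):=F(z)+\gamma+\int\big[\kappa\,v_{\delta_n}(j(\omega,z)-\gamma)
+M(\omega)\big]\varrho+\theta_n\cH(y)+\imath_{\rY_n}(y).
\end{equation}
\end{definition}

Condition (iii) is the hypothesis of \cite[Theorem 4.3]{ABCV}. For $M=0$,
\eqref{eq:rock} is the functional studied there, with the integral taken over all
of $\Xi$. The truncation of $\Xi$ in \cite{ABCV} serves their existence theory and
is not needed here, while their perturbation spaces can be encoded in $\rY_n$.

To isolate the dependence on $y$, we introduce the cost
\[
c^\delta_{z,\gamma}:=\kappa\big[v_\delta(j(\cdot,z)-\gamma)-v_\delta(-\gamma)\big]+M .
\]
The bracket lies in $[0,j]$ and is at least $j-\gamma_+-2\Delta$. Therefore
\begin{equation}\label{eq:cost}
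0\le c^\delta_{z,\gamma}\le\kappa W(\cdot,z),\qquad
W(\cdot,z)\le1+\gamma_++2\Delta+c^\delta_{z,\gamma}.
\end{equation}
On $\rY_n$ we have $\Phi_n=F(z)+\gamma+\kappa v_{\delta_n}(-\gamma)+J_n$, where
\[
J_n(z,\gamma;y):=\int c^{\delta_n}_{z,\gamma}(\omega)\,\varrho+\theta_n\cH(y).
\]

The monitor only adds a constant to the variational limit. The proof is that of
\cite{ABCV}.

\begin{prop}\label{prop:gamma}
For every admissible scheme, $\Phi_n$ weak-strong $\Gamma$-converges to
\[
\Phi(z,\gamma;y):=F(z)+\gamma+\kappa\,\E\,v_\delta(j(\cdot,z)-\gamma)+\E M
+\imath_{\{0\}}(y).
\]
That is, $\liminf_n\Phi_n(z_n,\gamma_n;y_n)\ge\Phi(z,\gamma;y)$ whenever
$(z_n,\gamma_n)\rightharpoonup(z,\gamma)$ and $y_n\to y$, and each point is the
strong limit of a sequence along which $\limsup_n\Phi_n\le\Phi(z,\gamma;y)$.
\end{prop}
\begin{proof}
We have $\hat y_n\to0$ and $\Phi_n(z,\gamma;\hat y_n)\to\Phi(z,\gamma;0)$, which
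gives the upper bound. For the lower bound, pass to a subsequence that attains the
limit inferior. We may assume that the values are bounded above along it. Then
$\cH(y_n)\to0$, so $y=0$ and $(\varrho_n-\rho,\omega_n-I)=y_n-\hat y_n\to0$.
Extract an almost everywhere convergent subsequence and apply Fatou's lemma.
\end{proof}

The computations in \cite[Section 6]{ABCV} use the penalty $\|t\|_1$, no support
perturbation, and the additional bound $|t|\le\rho_n$. We call this the \emph{box
relaxation}. To describe it at a fixed corruption level, let $\rho_\veps$ be a
density with
\begin{equation}\label{eq:tv}
\tfrac12\|\rho_\veps-\rho\|_1\le\veps\le\frac1{4\kappa},
\end{equation}
and let $\cQ_\veps$ be the set of densities $\varrho\le2\rho_\veps$. A \emph{best
response} to $(z,\gamma)$ is a minimizer of
$\int c^\delta_{z,\gamma}\varrho+\theta\|\varrho-\rho_\veps\|_1$ over $\cQ_\veps$.
Item (i) below adapts the threshold structure found in \cite{CCE} for finite
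samples without the box.

\begin{lemma}\label{lem:box}
Assume \eqref{eq:tv}, and let $\theta>0$ and $K\ge\E W(\cdot,z)$.
\begin{enumerate}
\item Best responses to $(z,\gamma)$ exist. Each of them satisfies, almost
everywhere,
\begin{align}
\varrho&\ge\rho_\veps&&\text{on }\{\kappa W(\cdot,z)<2\theta\},\label{eq:keep}\\
W(\cdot,z)&\le1+\gamma_++2\Delta+4\kappa K+2\theta&&\text{on }\{\varrho>0\}.
\label{eq:drop}
\end{align}
\item If $\varrho\in\cQ_\veps$ and $(j(\cdot,z),\gamma,\varrho)$ has a multiplier,
then $\gamma\le\bar\gamma(K):=4\kappa(2K+\Delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $c=c^\delta_{z,\gamma}$ and $m=4\kappa K$. By \eqref{eq:cost} and
Markov's inequality, $\int_{\{c\le m\}}\rho_\veps\ge\frac34-\veps>\frac12$.
Conditioning $\rho_\veps$ on $\{c\le m\}$ therefore gives an element of
$\cQ_\veps$ with finite objective. The objective is convex and lower
semicontinuous on $\cQ_\veps$, which is weakly compact in $\rL^1$. Hence a
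minimizer $\varrho$ exists.

Suppose that $\{c<2\theta,\ \varrho<\rho_\veps\}$ is not null. Then
$\{\varrho>\rho_\veps\}$ is not null either. Move a small mass $s$ from the second
set to the first, in proportion to $|\varrho-\rho_\veps|$ on each. The penalty
falls by $2\theta s$ and the integral rises by less than $2\theta s$. This
contradiction and \eqref{eq:cost} prove \eqref{eq:keep}.

Suppose next that $\{c>m+2\theta,\ \varrho>0\}$ is not null. Since
$\int_{\{c\le m\}}(2\rho_\veps-\varrho)>0$, a small mass $s$ can be moved from
this set to $\{c\le m\}$ without leaving $\cQ_\veps$. The integral falls by more
than $2\theta s$ and the penalty rises by at most $2\theta s$. Hence
$c\le m+2\theta$ on $\{\varrho>0\}$, and \eqref{eq:cost} gives \eqref{eq:drop}.

(ii) Let $\gamma>0$. Split $\int a\varrho$ according to whether $j\le\gamma/2$.
By \eqref{eq:slopes} and Markov's inequality,
$\kappa^{-1}\le2\Delta/\gamma+2(\veps+2K/\gamma)$. It remains to use
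$2\veps\le(2\kappa)^{-1}$.
\end{proof}

\subsection{Optimality conditions}
Fix a nonempty, bounded, closed and convex set $B\subset\rZ$.

\begin{definition}[First-order consistency]
A \emph{response sequence} in $B$ consists of $z_n\in B$, $\gamma_n\in\R$,
$y_n\in\rY_n$, and multipliers $a_n$ for $(j(\omega_n,z_n),\gamma_n,\varrho_n)$
with smoothing $\delta_n$, such that
\begin{equation}\label{eq:compare}
J_n(z_n,\gamma_n;y_n)\le J_n(z_n,\gamma_n;\hat y_n)+o(1).
\end{equation}
Its \emph{gradients} are $G_n:=\kappa\int a_n\,j'(\omega_n,z_n)\varrho_n$. The
scheme is \emph{first-order consistent} on $B$ if, for every response sequence
with $z_n\rightharpoonup z$, the gradients are well defined and every subsequence
of $(G_n)$ has a further subsequence converging in norm to an element of
$\cG_\delta(z)$.
\end{definition}

In the optimality system of \cite[Theorem 4.2]{ABCV}, the first condition is
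$-G_n\in\partial F(z_n)$ and the second says that $a_n$ is a multiplier. The last
two express stationarity in $y$, which we write without derivatives as
\begin{equation}\label{eq:dini}
\liminf_{s\downarrow0}\frac{J_n(z_n,\gamma_n;y_n+s(y-y_n))-J_n(z_n,\gamma_n;y_n)}s
\ge0\qquad\forall\,y\in\rY_n.
\end{equation}
Inequality \eqref{eq:compare} clearly holds if $y_n$ minimizes
$J_n(z_n,\gamma_n;\cdot)$ up to a vanishing tolerance. The next result shows when
\eqref{eq:dini} alone is enough.

\begin{prop}\label{prop:kkt}
Let $\cH$ and $\rY_n$ be convex. Let $z_n\in B$, and let $y_n\in\rY_n$ satisfy
$J_n(z_n,\gamma_n;y_n)<\infty$ and \eqref{eq:dini}. Then \eqref{eq:compare} holds
in each of the following cases.
\begin{enumerate}
\item $\bt=0$ for all $(t,\bt)\in\rY_n$.
\item The exponents $q,q'$ are conjugate, $\rho\in\rL^q$, the functions $M$ and
$j(\cdot,z)$, $z\in B$, have a common Lipschitz constant, and
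$(1+\|t\|_q)(1+\|\bt\|_{q'})\le C(1+\cH(t,\bt))$ on $\rY$.
\end{enumerate}
\end{prop}
The growth condition in (ii) holds for $\|t\|_q^2+\|\bt\|_{q'}^2$ and for
$\|t\|_q^q+\|\bt\|_{q'}^{q'}$.
\begin{proof}
We omit the arguments $z_n,\gamma_n$. In case (i), $J_n$ is convex on $\rY_n$, so
$y_n$ is a minimizer. In case (ii), the costs $c_n=c^{\delta_n}_{z_n,\gamma_n}$
have a common Lipschitz constant $\Lambda$. For $\omega^s=(1-s)\omega_n+sI$,
\[
c_n(\omega^s)\le c_n(\omega_n)+s\Lambda\|\omega_n-I\|_{\mathrm X},\qquad
c_n(\omega^s)\le c_n+\Lambda\|\omega_n-I\|_{\mathrm X}.
\]
Integrate the first bound against $(1-s)\varrho_n$ and the second against $s\rho$.
By the convexity of $\cH$ and H\"older's inequality,
\[
J_n((1-s)y_n+s\hat y_n)\le(1-s)J_n(y_n)+sJ_n(\hat y_n)+se_n,\qquad
e_n:=\Lambda\|\omega_n-I\|_{q'}\|\varrho_n+\rho\|_q .
\]
Thus \eqref{eq:dini} gives $J_n(y_n)\le J_n(\hat y_n)+e_n$. The values
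$J_n(\hat y_n)$ are bounded by \eqref{eq:cost}, and $e_n\le C'(1+\cH(y_n))$ because
$\hat y_n\to0$. So $(\theta_n-C')\cH(y_n)$ is bounded above. It follows that
$y_n\to0$, and then $e_n\to0$.
\end{proof}

\subsection{The consistency criterion}

\begin{theorem}\label{thm:main}
Consider the condition
\begin{equation}\label{eq:criterion}
\sup_{\xi\in\Xi,\ z\in B}\ \frac{\|j'(\xi,z)\|}{1+j(\xi,z)+M(\xi)}<\infty .
\end{equation}
\begin{enumerate}
\item If \eqref{eq:criterion} holds, then every admissible scheme is first-order
consistent on $B$.
\item Let $\zeta>0$ and $\delta>0$, and suppose that \eqref{eq:criterion} fails.
Then there are an admissible box relaxation with $\delta_n=\delta$ and corrupted
laws $(1-\veps_n)\bbP+\veps_n\bbD_{\xi_n}$, and a response sequence made of exact
best responses, such that $z_n\rightharpoonup z$, $(G_n)$ is bounded, and
$\dist(G_n,\cG_\delta(z))\ge1$ for all $n$.
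\item The monitor $M=\sup_{z\in B}\|j'(\cdot,z)\|$ satisfies Assumption \ref{as:F}
and \eqref{eq:criterion}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $L$ be the supremum in \eqref{eq:criterion}. Take any subsequence of a
response sequence with $z_n\rightharpoonup z$. Further subsequences are not
relabeled. Write $c_n=c^{\delta_n}_{z_n,\gamma_n}$.

\emph{Step 1: the perturbations vanish.} By \eqref{eq:compare} and admissibility,
\begin{equation}\label{eq:energy}
\int c_n(\omega_n)\varrho_n+\theta_n\cH(y_n)\le\E c_n+o(1).
\end{equation}
Here $c_n\le\kappa(1+N_B+M)$, whatever the value of $\gamma_n$. Hence
$\cH(y_n)\to0$, and $(\varrho_n-\rho,\omega_n-I)=y_n-\hat y_n\to0$ in $\rY$. We
may assume that this convergence holds almost everywhere. Then $\varrho_n\to\rho$
in $\rL^1$ by Scheff\'e's lemma. By Assumption \ref{as:j},
\[
X_n:=j(\omega_n,z_n)\to X:=j(\cdot,z),\qquad
D_n:=j'(\omega_n,z_n)\to D:=j'(\cdot,z)\qquad\text{a.e.}
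\]

\emph{Step 2: the $\gamma_n$ are bounded.} If $\gamma_n\to+\infty$ along a
subsequence, then $a_n\to0$ a.e.\ by \eqref{eq:slopes}, so
$\kappa\int a_n\varrho_n\to0$. If $\gamma_n\to-\infty$, then in the same way
$\kappa\int a_n\varrho_n\to\kappa$. Both contradict $\kappa\int a_n\varrho_n=1$.
We may therefore assume that $\gamma_n\to\gamma\in\R$.

\emph{Step 3: the derivatives converge in $\rL^1$.} Let
$h_n=c_n(\omega_n)\varrho_n\ge0$ and $h=c^\delta_{z,\gamma}\rho$. We have
$\liminf h_n\ge h$ a.e., so $\int(h-h_n)_+\to0$ by dominated convergence. Also
$\E c_n\to\int h$, so \eqref{eq:energy} gives $\limsup\int h_n\le\int h$. Hence
\[
\|h_n-h\|_1=2\int(h-h_n)_++\int(h_n-h)\longrightarrow0 .
\]
By \eqref{eq:criterion} and \eqref{eq:cost},
\[
\|D_n\|\varrho_n\le L\big[(1+(\gamma_n)_++2\Delta)\varrho_n+h_n\big].
\]
In particular, $G_n$ is well defined. The right-hand side converges in $\rL^1$, so
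along a subsequence it has an integrable majorant. Dominated convergence yields
$D_n\varrho_n\to D\rho$ in $\rL^1(\mu;\rZ^*)$.

\emph{Step 4: identification of the limit.} We may assume that
$a_n\rightharpoonup a$ in $\rL^2(\bbP)$. Then $0\le a\le1$ and $\kappa\E a=1$.
Approximating $D$ in $\rL^1(\bbP;\rZ^*)$ by simple functions shows that
$\E[a_nD]\to\E[aD]$ in norm. With Step 3, this gives $G_n\to\kappa\E[aD]$. For
rational $u$,
\[
v_{\delta_n}(X_n-\gamma_n+u)-v_{\delta_n}(X_n-\gamma_n)\ge a_nu .
\]
The left-hand side is bounded by $|u|$ and converges a.e. Taking weak limits in
$\rL^2(\bbP)$, we find that $a\in\partial v_\delta(X-\gamma)$ $\bbP$-a.e. After a
change on a $\bbP$-null set, $a$ is a multiplier for $(X,\gamma,\rho)$. Thus
$\kappa\E[aD]\in\cG_\delta(z)$.

(ii) Choose $\xi_n\in\Xi$ and $z_n\in B$ with $z_n\rightharpoonup z$ such that
$d_n:=\|j'(\xi_n,z_n)\|$ and $w_n:=W(\xi_n,z_n)\ge1$ satisfy $d_n/w_n\to\infty$.
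Put
\[
K=1+\E N_B+\E M,\qquad A=v_\delta'(-\bar\gamma(K))>0,\qquad
\lambda=(3\,\E N_B+1)/A,
\]
and let $\veps_n=\lambda/d_n$ and $\theta_n=\kappa\sqrt{w_nd_n}$. Discarding
finitely many terms, we have $\veps_n\le1/(4\kappa)$ and $\kappa w_n<2\theta_n$.
Let $\mu$ be $\bbP$ plus the counting measure of $\{\xi_n:n\ge1\}$, and let
$\rho_n$ be the density of $(1-\veps_n)\bbP+\veps_n\bbD_{\xi_n}$. Then
$\rho\le2\rho_n$, $\theta_n\to\infty$, and
$\theta_n\|\rho-\rho_n\|_1\le2\kappa\lambda\sqrt{w_n/d_n}\to0$. So the box
relaxation is admissible.

The function
$\gamma\mapsto\gamma+\kappa v_\delta(-\gamma)+\min_yJ_n(z_n,\gamma;y)$ is
Lipschitz, and it is coercive because $J_n\ge0$. Let $\gamma_n$ minimize it, and
let $\varrho_n$ be a best response to $(z_n,\gamma_n)$. Then $\gamma_n$ is optimal
for fixed $\varrho_n$. Hence $a_n=v_\delta'(j(\cdot,z_n)-\gamma_n)$ is a
multiplier, and we have a response sequence. Lemma \ref{lem:box}(ii) gives
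$a_n\ge A$. By \eqref{eq:keep} and the box constraint,
\[
\varrho_n\mu=m_n\bbD_{\xi_n}+\mathbb Q_n,\qquad
\veps_n\le m_n\le2\veps_n,\qquad0\le\mathbb Q_n\le2\bbP .
\]
Consequently,
\[
\kappa(\E N_B+1)=\kappa A\lambda-2\kappa\,\E N_B\le\|G_n\|
\le2\kappa\lambda+2\kappa\,\E N_B .
\]
Every element of $\cG_\delta(z)$ has norm at most $\kappa\,\E N_B$, which proves
the claim.

(iii) This $M$ is finite by Assumption \ref{as:j}(i) and the weak compactness of
$B$. It is lower semicontinuous as a supremum of continuous functions, and
$M\le N_B$.
\end{proof}

\begin{cor}\label{cor:stationary}
Assume \eqref{eq:criterion}, and let a response sequence in $B$ of an admissible
scheme satisfy $\dist(-G_n,\partial F(z_n))\to0$. Then every weak cluster point of
$(z_n)$ is stationary for the uncorrupted problem. If $F$ is strongly convex,
weakly convergent subsequences converge in norm. In the convex case,
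$z_n\to z^\star_\delta$.
\end{cor}
\begin{proof}
Let $z_n\rightharpoonup z$ along a subsequence. Along a further one,
$G_n\to G\in\cG_\delta(z)$, and there are $g_n\in\partial F(z_n)$ with $g_n\to-G$.
Passing to the limit in the subgradient inequality gives $-G\in\partial F(z)$. If
$F$ is strongly convex, $\alpha\|z_n-z\|^2\le\langle g_n+G,z_n-z\rangle\to0$. The
last statement follows from Lemma \ref{lem:convex}(ii).
\end{proof}

\begin{remark}
The failure in Theorem \ref{thm:main}(ii) is not special to $q=1$. In that proof
$\|\rho-\rho_n\|_q\le2\veps_n$ for all $q$, so the penalty $\|t\|_q$ is also
admissible. The choice $\varrho_n=\rho_n$ satisfies \eqref{eq:compare} with error
at most $\kappa\veps_nw_n\to0$, and it leads to the same bounds on $\|G_n\|$.

If $\rZ$ is Euclidean, the conclusion of Corollary \ref{cor:stationary} fails as
well. Pass to a subsequence with $G_n\to G$, and take
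$F(w)=\frac12\|w-z\|^2-\langle G,w\rangle$. Then $F'(z_n)+G_n\to0$, but $z$ is not
stationary.
\end{remark}

\section{A particular case: rates for the box relaxation}\label{sec:rates}
We now fix the corruption level and consider any $\rho_\veps$ satisfying
\eqref{eq:tv}. For example, $\bbP$ may be the empirical law of a clean sample, of
which a fraction $\veps$ is replaced by arbitrary points.

\begin{assump}\label{as:rate}
There are $\nu\in[0,1]$, $p>1$, $L,K\ge1$, an open convex set $V\supset\rZ_\ad$,
and a point $\bar z\in\rZ_\ad$ such that
\[
\|j'\|\le LW^\nu\quad\text{on }\Xi\times V,\qquad \E\,W(\cdot,\bar z)^p\le K^p .
\]
In the convex case, $\bar z$ is the minimizer of $F$.
\end{assump}

Since $W\ge1$, the function $\log W(\xi,\cdot)$ is $L$-Lipschitz on $V$, that is,
\begin{equation}\label{eq:harnack}
W(\xi,z')\le e^{L\|z-z'\|}\,W(\xi,z).
\end{equation}
In particular, the choice of $\bar z$ only affects the value of $K$.

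\begin{definition}[Sweep]
A \emph{sweep} from $(z,\gamma)\in\rZ_\ad\times\R$ selects a best response
$\varrho$ to $(z,\gamma)$. It then returns a pair $(z^+,\gamma^+)$ such that, for
some multiplier $a$ for $(j(\cdot,z^+),\gamma^+,\varrho)$,
\[
-G\in\partial F(z^+),\qquad G:=\kappa\int a\,j'(\cdot,z^+)\varrho .
\]
\end{definition}

This is one iteration of the alternating method of \cite{RCE,ACDR,ABCV}. The
monitor changes only the costs in the reweighting step. The relaxation is convex
in $\varrho$, so its \emph{stationary points} are exactly the fixed points of
sweeps. By \eqref{eq:drop} and \eqref{eq:harnack}, $j$ and $j'$ are bounded on
$\{\varrho>0\}$, locally uniformly in $V$. In the convex case, therefore, sweeps
exist and their second step is a convex minimization (Lemma \ref{lem:convex}(i)).

For $R>0$, put $K_R=Ke^{LR}$ and
\[
\cU_R:=\{(z,\gamma)\in\rZ_\ad\times\R:\ \|z-\bar z\|\le R,\
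\gamma\le\bar\gamma(K_R)\}.
\]
By Lemma \ref{lem:box}(ii), the output of a sweep lies in $\cU_R$ as soon as
$\|z^+-\bar z\|\le R$.

\subsection{Error estimates}

\begin{theorem}\label{thm:rate}
Let Assumption \ref{as:rate} and \eqref{eq:tv} hold, and let $\theta\ge1$ and
$\delta\in[0,1]$. Every sweep from $\cU_R$ with $\|z^+-\bar z\|\le R$ satisfies
\[
\dist\big(0,\partial F(z^+)+\cG_\delta(z^+)\big)\le\dist(G,\cG_\delta(z^+))
\le C\big(\veps\theta^\nu+\theta^{\nu-p}\big),
\]
where $C$ depends only on $\kappa,\Delta,L,K,p,R$. In particular, this holds at
every stationary point of the relaxation with $\|z-\bar z\|\le R$. In the convex
case, the same bound holds for $\alpha\|z^+-z^\star_\delta\|$.
\end{theorem}
\begin{proof}
The first inequality holds because $-G\in\partial F(z^+)$. By \eqref{eq:harnack},
both $W(\cdot,z)$ and $W^+:=W(\cdot,z^+)$ have $\rL^p(\bbP)$ norm at most $K_R$.
From \eqref{eq:keep} we obtain
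\begin{equation}\label{eq:d}
d:=\tfrac12\|\varrho-\rho\|_1=\int(\rho-\varrho)_+
\le\veps+\bbP\big(\kappa W(\cdot,z)\ge2\theta\big)\le\veps+C\theta^{-p}.
\end{equation}
From \eqref{eq:drop} and \eqref{eq:harnack} we obtain $W^+\le C\theta$ on
$\{\varrho>0\}$.

Let $a^\circ$ be given by Lemma \ref{lem:transfer}, and put
$G^\circ=\kappa\E[a^\circ j'(\cdot,z^+)]\in\cG_\delta(z^+)$. Then
\[
\frac{\|G-G^\circ\|}{\kappa L}\le\int(W^+)^\nu(\varrho-\rho)_+
+\int(W^+)^\nu(\rho-\varrho)_++\E\big[(W^+)^\nu|a-a^\circ|\big].
\]
The first term is at most $C\theta^\nu d$. Each of the other two has the form
$\E[(W^+)^\nu u]$ with $0\le u\le1$ and $\E u\le d$. By H\"older's inequality, it
is at most $K_R^\nu d^{1-\nu/p}$. Finally,
\[
d^{1-\nu/p}=(d\theta^\nu)^{1-\nu/p}(\theta^{\nu-p})^{\nu/p}
\le d\theta^\nu+\theta^{\nu-p}.
\]
Inserting \eqref{eq:d} proves the estimate. The convex case follows from Lemma
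\ref{lem:convex}(ii).
\end{proof}

\subsection{Alternating minimization}
In the convex case, boundedness of the iterates need not be assumed.

\begin{theorem}\label{thm:adi}
Consider the convex case under Assumption \ref{as:rate} and \eqref{eq:tv}, and let
$(z_k,\gamma_k)_{k\ge0}$ be generated by successive sweeps. There are $c_0,C>0$
such that, for all $\delta\in[0,1]$ and $\theta\ge1$ with $\veps\theta\le c_0$, the
estimate
\begin{equation}\label{eq:adi}
\|z_k-z_\delta^\star\|\le C\big(\veps\theta^\nu+\theta^{\nu-p}\big)
\end{equation}
holds in the following situations.
\begin{enumerate}
\item If $(z_0,\gamma_0)\in\cU_R$, it holds for all $k\ge1$. The constants depend
only on $\kappa,\Delta,L,K,p,\alpha$ and $R$.
\item If $\nu\le1/2$, it holds for every starting point and all
\[
k\ge2+\log_2\big(1+\|z_0-\bar z\|+\sqrt{(\gamma_0)_+}\big).
\]
The constants depend only on $\kappa,\Delta,L,K,p,\alpha$. In particular,
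\eqref{eq:adi} holds at every stationary point of the relaxation.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider one sweep. Since $0\in\partial F(\bar z)$ and $j'(\xi,\cdot)$ is monotone,
\[
\alpha\|z^+-\bar z\|^2\le-\langle G,z^+-\bar z\rangle
\le-\kappa\int a\,\langle j'(\cdot,\bar z),z^+-\bar z\rangle\varrho .
\]
Using $\varrho\le2\rho+2(\rho_\veps-\rho)_+$ on $\{\varrho>0\}$, we deduce that
\begin{equation}\label{eq:apriori}
\alpha\|z^+-\bar z\|\le2\kappa L\Big(K+\veps\esssup_{\{\varrho>0\}}
W(\cdot,\bar z)^\nu\Big).
\end{equation}

(i) Enlarge $R$ so that $R\ge4\kappa LK/\alpha$. For a sweep from $\cU_R$, the
supremum in \eqref{eq:apriori} is at most $C\theta$, by \eqref{eq:drop} and
\eqref{eq:harnack}. If $Cc_0\le K$, then $\|z^+-\bar z\|\le R$. Thus all iterates
stay in $\cU_R$, and Theorem \ref{thm:rate} applies to each sweep.

(ii) Now $\sqrt{W(\xi,\cdot)}$ is $(L/2)$-Lipschitz on $V$. Hence
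$\E W(\cdot,w)\le C(1+\|w-\bar z\|)^2$ for all $w\in V$. Put
$s_k=1+\|z_k-\bar z\|+\sqrt{(\gamma_k)_+}$. For the sweep from $(z_k,\gamma_k)$,
\eqref{eq:drop} gives
\[
\sqrt{W(\cdot,\bar z)}\le\sqrt{W(\cdot,z_k)}+\tfrac L2s_k\le C(s_k+\sqrt\theta)
\qquad\text{on }\{\varrho>0\}.
\]
If $c_0\le1$, then \eqref{eq:apriori} yields
$\|z_{k+1}-\bar z\|\le C(1+\veps s_k)$. Lemma \ref{lem:box}(ii) gives
$\gamma_{k+1}\le C(1+\|z_{k+1}-\bar z\|)^2$. So $s_{k+1}\le C_1(1+\veps s_k)$, with
$C_1$ independent of the starting point. If also $c_0\le1/(2C_1)$, then
$s_k\le2C_1+2^{-k}s_0$. All iterates with $k\ge1+\log_2s_0$ therefore lie in
$\cU_{2C_1+1}$, and Theorem \ref{thm:rate} applies to the sweeps that start from
them. A stationary point generates a constant sequence.
\end{proof}

\begin{remark}
The box constraint was adopted in \cite{ACDR,ABCV} on empirical grounds. Statement
(ii) is false without it. Take $\rZ=\Xi=\R$, $F(z)=z^2/4$, $j=\frac12(\xi-z)^2$,
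$M=0$, $\delta=0$ and $\bbP=\bbD_0$, with data $(1-\veps)\bbD_0+\veps\bbD_b$. At
$(z,\gamma)=(2b/3,b^2/18)$, the costs of the points $0$ and $b$ are $\kappa b^2/6$
and $0$. If $\kappa b^2>12\theta$, the best response without the box is $\bbD_b$,
for which $(z,\gamma)$ is optimal. This stationary point is arbitrarily far from
$z_0^\star=0$ as $b\to\infty$.
\end{remark}

\subsection{Optimality of the rate}
For $\theta=\veps^{-1/p}$, the bounds above are of order $\veps^{1-\nu/p}$. The
standard two-point argument shows that this order cannot be improved.

\begin{prop}\label{prop:lower}
Let $\nu\in[0,1]$ and $p>1$. There is a convex model $(F,j)$, with $\alpha=L=1$ and
$M=0$, that has the following property. For every $\veps\le1/(4\kappa)$, every
$\delta\in[0,1]$, and every rule that maps corrupted laws to controls, there are a
true law satisfying Assumption \ref{as:rate} with $K=2$ and a corrupted law
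satisfying \eqref{eq:tv} for which the output $\hat z$ obeys
\[
|\hat z-z^\star_\delta|\ge\frac{\veps^{1-\nu/p}}{2(1+e^\kappa)} .
\]
\end{prop}
\begin{proof}
Let $\rZ=\R$, $F(z)=z^2/2$, $\Xi=\{0\}\cup[1,\infty)$ and
$\psi(u)=\log(1+e^{-u})$. Define $j(0,z)=0$, and
$j(\xi,z)=\xi\,\psi(\xi^{\nu-1}z)$ for $\xi\ge1$. Since
$|\psi'|=1-e^{-\psi}\le\min\{1,\psi\}\le\psi^\nu$, we have $|j'|\le(1+j)^\nu$.

Let $b=\veps^{-1/p}$, $\bbP_0=\bbD_0$ and $\bbP_1=(1-\veps)\bbD_0+\veps\bbD_b$.
Both laws satisfy the moment bound with $K=2$, and both are within total variation
distance $\veps$ of the data $\bbP_1$. The optimal control for $\bbP_0$ is $0$. By
Lemma \ref{lem:convex}(i), the optimal control for $\bbP_1$ solves
\[
z=\frac{\kappa\,a(b)\,\veps^{1-\nu/p}}{1+\exp(b^{\nu-1}z)}
\]
for some multiplier $a$. As $j(b,z)>j(0,z)$, we have $a(b)\ge a(0)$, and so
$1\le\kappa a(b)\le\kappa$. Hence $0\le z\le\kappa$, and then
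$z\ge\veps^{1-\nu/p}/(1+e^\kappa)$. The output of the rule on $\bbP_1$ is at least
half this distance from one of the two optimal controls.
\end{proof}

\section{Examples}\label{sec:examples}
Let $\rZ=\rL^2(\Omega)$ and $F(z)=\frac\alpha2\|z\|^2$. Consider a linear state
equation with tracking loss
\[
j(\xi,z)=\tfrac12\|S_\xi z-u_\xi\|^2 .
\]
Here the $S_\xi$ are compact operators on $\rL^2(\Omega)$, the pair
$(S_\xi,u_\xi)$ is norm continuous in $\xi$, and
$\E(\|S_\xi\|+\|u_\xi\|)^{2p}<\infty$ for some $p>1$. Then Assumption \ref{as:j}
holds, we are in the convex case, and
\begin{equation}\label{eq:tracking}
\|j'(\xi,z)\|\le\|S_\xi\|\sqrt{2j(\xi,z)}\le j(\xi,z)+\tfrac12\|S_\xi\|^2 .
\end{equation}

\subsection{Example 1: uniformly elliptic equations}
If $\sup_\xi\|S_\xi\|<\infty$, then Assumption \ref{as:rate} holds with $M=0$ and
$\nu=1/2$. This covers uniformly elliptic equations whose loads and targets are
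heavy-tailed and arbitrarily corrupted. The relaxations of \cite{ABCV} are then
first-order consistent without modification. For $\theta=\veps^{-1/p}$ and small
$\veps$, every stationary point of the box relaxation lies within
$C\veps^{1-1/(2p)}$ of the true optimal control. The alternating method reaches
this accuracy from every starting point.

\subsection{Example 2: lognormal diffusion}
We turn to the first test problem of \cite[Section 6.1]{ABCV}. There
$\Omega=(0,1)$, $u_\xi=1$, $\Xi=\R^d$, and $\bbP$ is the standard Gaussian law.
The state $u=S_\xi z\in H^1_0(0,1)$ solves $-(b_\xi u')'=z$, where $\sigma>0$ and
\[
b_\xi(x)=\exp\Big(\sigma\sum_{i=1}^d\sqrt{\lambda_i}\,
\sin(x/\sqrt{\lambda_i})\,\xi_i\Big),\qquad\lambda_i=\frac4{(2i-1)^2\pi^2}.
\]
Each $S_\xi$ is self-adjoint and positive definite. Thus every $G\in\cG_\delta(0)$
satisfies $\langle G,1\rangle=-\kappa\E[a\langle S_\xi1,1\rangle]<0$, and so
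$z^\star_\delta\ne0$. As in \cite{ABCV}, we start the alternating method at a
minimizer $(z_0,\gamma_0)$ of the corrupted problem without relaxation.

\begin{prop}\label{prop:lognormal}
Let $0<\veps\le\min\{\alpha,1/(4\kappa)\}$ and $\delta\in[0,1]$.
\begin{enumerate}
\item Let $M=0$. There is a point $\xi^\circ$ such that, for the data
$(1-\veps)\bbP+\veps\bbD_{\xi^\circ}$ and every $\theta\ge14\kappa$, all iterates
satisfy $\|z_k\|^2\le40\veps/\alpha$.
\item Let $M(\xi)=\exp(2\sigma\sum_i\sqrt{\lambda_i}\,|\xi_i|)$, $p>1$ and
$\theta=\veps^{-1/p}$. For all data satisfying \eqref{eq:tv}, every stationary
point and every iterate $z_k$, $k\ge1$, lies within $C\veps^{1-1/p}$ of
$z^\star_\delta$. The constant is independent of $\veps$, $\delta$ and the data.
\end{enumerate}
\end{prop}
\begin{proof}
Suppose that $(z,\gamma)$ minimizes
$F(z)+\gamma+\kappa\int v_\delta(j(\cdot,z)-\gamma)\varrho$ for a density
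$\varrho$. Put $m_\delta=\min_\tau(\tau+\kappa v_\delta(-\tau))$. By Jensen's
inequality, the minimum is at least $F(z)+\int j(\cdot,z)\varrho+m_\delta$. Since
$j(\cdot,0)\equiv\frac12$, it is at most $\frac12+m_\delta$. Hence
\begin{equation}\label{eq:jensen}
\frac\alpha2\|z\|^2+\int j(\cdot,z)\varrho\le\frac12 .
\end{equation}

(i) The set $\{\E[h\,S_\xi1]:0\le h\le2\}$ is relatively compact in $\rL^2(0,1)$,
as one sees by approximating $\xi\mapsto S_\xi1$ by simple functions. Choose a
finite $\veps$-net $\mathcal N\subset C_c^\infty(0,1)$ for it. At
$\xi=(-n,0,\dots,0)$ we have $b_\xi(x)=\exp(-\frac{2\sigma n}\pi\sin\frac{\pi x}2)$.
As $n\to\infty$, this function and its derivative tend to zero uniformly on
compact subsets of $(0,1)$. We can therefore fix $\xi^\circ$ with
$\|(b_{\xi^\circ}\phi')'\|\le\veps$ for all $\phi\in\mathcal N$.

Let $\varrho\in\cQ_\veps$ give mass $m\in[\veps,2\veps]$ to $\xi^\circ$. Then
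$\varrho\mu=h\bbP+m\bbD_{\xi^\circ}$ with $0\le h\le2$. Let $z$ be the
corresponding optimal control, $u=S_{\xi^\circ}z$ and $g=\E[h\,S_\xi1]$. Expanding
the squares in \eqref{eq:jensen} gives
\[
\frac\alpha2\|z\|^2+\frac m2\|u\|^2\le m\|u\|+\langle g,z\rangle .
\]
Take $\phi\in\mathcal N$ with $\|g-\phi\|\le\veps$. The state equation gives
$\langle\phi,z\rangle=-\langle(b_{\xi^\circ}\phi')',u\rangle\le\veps\|u\|$. Thus
\[
\frac\alpha2\|z\|^2+\frac\veps2\|u\|^2\le\veps\|z\|+3\veps\|u\|
\le\frac\alpha4\|z\|^2+\frac{\veps^2}\alpha+\frac\veps4\|u\|^2+9\veps,
\]
and so $\alpha\|z\|^2+\veps\|u\|^2\le40\veps$. In particular,
\[
W(\xi^\circ,z)\le1+\tfrac12(1+\sqrt{40})^2<28\le2\theta/\kappa .
\]
By \eqref{eq:keep}, the next best response again gives $\xi^\circ$ a mass in
$[\veps,2\veps]$. The claim follows by induction, starting from
$\varrho=\rho_\veps$.

(ii) Poincar\'e's inequality gives
$\|S_\xi\|\le(\pi^2\min b_\xi)^{-1}\le\sqrt{M(\xi)}$. By \eqref{eq:tracking},
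Assumption \ref{as:rate} holds with $\nu=L=1$, $\bar z=0$ and every $p$. By
\eqref{eq:jensen} and Lemma \ref{lem:box}(ii), all iterates and all stationary
points lie in $\cU_R$ with $R=\alpha^{-1/2}$. Now apply Theorem \ref{thm:rate}.
\end{proof}

Take $\theta=\veps^{-1/2}$ and let $\veps\downarrow0$ along a sequence in (i). The
Rockafellians $\Gamma$-converge by Proposition \ref{prop:gamma}, yet the computed
controls tend to $0\ne z^\star_\delta$. The outlier is never removed, because it
holds the control at a point where its own loss is moderate. This is compatible
with the experiments in \cite{ABCV}, whose outliers come from a fixed Gaussian law.

\section{Conclusions}\label{sec:conclusions}
$\Gamma$-convergence of a Rockafellian relaxation does not by itself guarantee
that the computed controls are close to the true ones. The relaxation detects an
outlier through its cost, while the outlier acts on the control through its
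derivative. First-order conditions converge when the cost dominates the
derivative, and a monitor can always enforce this. For the box relaxation, the
same inequality gives minimax optimal error bounds for the points that the
alternating method produces.

Necessity of the criterion was proved for strictly increasing smoothings, and the
rates for corruption in total variation. The constants in those rates have not
been optimized. The exact criterion for unsmoothed CVaR, and rates for relaxations
that also move the support, are not settled here.

\end{document}
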